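# Dimension-free Interactive Structure Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive structure discovery, a learner wants only one aspect of an unknown structure, yet the general query bounds for the problem grow with the dimension of the whole structure. We remove this dependence for generalized linear responses and strongly log-concave priors. For any structure distance of negative type and any fixed $r$, a polynomial-time algorithm comes within $\epsilon$ of the best adaptive strategy with $r$ rounds and $T$ queries. It uses $\mathrm{poly}(T/\epsilon)$ queries, whatever the dimension and the number of available questions. Against non-adaptive strategies, the overhead is constant. Neither log-concavity nor negative type can be dropped.

## 1 Introduction

An experimenter often needs only one fact about a large model, such as which item a consumer likes best or whether a drug is effective. Such a fact may be learnable from far fewer queries than the model has parameters. The difficulty is to find those queries.

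Tosh and Hsu (2020) formalized this task as *interactive structure discovery*, in which a distance between structures encodes the aspect of interest. Their algorithm NDBAL, which builds on Tosh and Dasgupta (2017), has a Bayesian query bound of $\tilde O(d_G/\rho)$. Here $\rho$ is a splitting index, and $d_G$ is the dimension of the entire class. Their lower bound contains only $\rho$. Their simulations use a log-concave variant of NDBAL, for which they give no query bound.

A similar factor appears in other general guarantees. The bound of Tosh, Tec and Tansey (2022) grows with the dimension of the likelihood class. The competitive ratios of Golovin, Krause and Ray (2010) and Chen, Hassani and Krause (2017) grow with the logarithm of the number of structures. Blanc, Lange and Tan (2021) replace this factor by total influence, for coordinate queries under the uniform distribution on the hypercube. Bayesian design for nonlinear goals typically works with normal approximations (Chaloner and Verdinelli, 1995) or with bounds on information gain (Doumbouya, Vidard and Zahm, 2026).

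In this work, we show that the dimension is unnecessary in the log-concave setting. Let $\mathrm{OPT}_r(T)$ be the least expected posterior diameter achievable with $T$ queries in $r$ adaptive rounds. Suppressing signal-to-noise parameters, we give polynomial-time algorithms that reach

- $\mathrm{OPT}_r(T)+\epsilon$ with $(T/\epsilon)^{O(2^r)}$ queries, for every fixed $r$, and
- $(1+\eta)\,\mathrm{OPT}_1(T)+\epsilon$ with $O\big(\frac T\eta\log\frac4\eta\big)$ queries.

The aspect can be nonlinear, discontinuous and dependent on every coordinate. We access it only by evaluating the distance. The second bound covers logistic responses with no lower bound on the slope of the link. The results stop short of a polynomial bound against fully sequential strategies: we do not know whether, for general strongly log-concave priors, the exponent can be made independent of $r$.

The algorithms measure distances between the endpoints of random walks, where NDBAL uses independent posterior samples. The walks assign each structure a set of locally relevant directions, and any strategy that learns the aspect must query those directions. Locating them is another structure discovery problem, with one round fewer.

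Several ingredients are classical. Our potential is a form of the optimized Bayesian Cramér–Rao bound (Gill and Levit, 1995; Ben-Haim and Eldar, 2009; Tsang, 2020), and we decrease it greedily in the manner of Wynn (1970). The walk is a version of the proximal sampler (Lee, Shen and Tian, 2021). Related comparisons between estimation error and Poincaré inequalities appear in Klartag and Ordentlich (2025).

### 1.1 Paper organization

Section 2 describes the setting, and Section 3 gives the algorithms. Section 4 contains the upper and lower bounds. Section 5 works through examples on which simpler rules fail. All proofs are in the appendix.

## 2 Log-concave structure discovery

### 2.1 Structures and responses

Structures are vectors $g\in\mathbb R^p$. The atomic questions form a set $\mathcal A\subset\mathbb R^p$ of $n$ vectors, each of length at most $\sigma$. Write $s=1+\sigma^2$.

The target $g^*$ is drawn from a prior $\pi$. Querying $a$ returns a fresh response with density $\exp(yu-b(u))$ relative to a base measure, where $u=\langle a,g^*\rangle$ and $0\le b''\le1$ on $\mathbb R$. This includes logistic responses and *Gaussian responses* $y\sim N(u,1)$.

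**Assumption 1.** $\pi(g)\propto\exp(-|g|^2/2-V(g))$ for a convex $V:\mathbb R^p\to\mathbb R\cup\{\infty\}$.

After a change of coordinates, this covers any Gaussian prior combined with convex constraints and earlier data. It also covers, approximately, any log-concave density on a ball of radius $R$ about the origin. Multiplying such a density by $e^{-\eta|g|^2/2R^2}$ changes every Bayes risk by a factor of at most $e^{\eta/2}$. Assumption 1 then holds after rescaling, with $\sigma=R\max_a|a|/\sqrt\eta$.

We assume an oracle that samples from posteriors given real or simulated observations. Every posterior we use is log-concave, so standard methods apply (Lovász and Vempala, 2007). Running times are in expectation, and each sample or distance evaluation counts as one step.

### 2.2 Structure distances

**Assumption 2.** The structure distance $d$ takes values in $[0,1]$ and has negative type. That is, $d(g,g')=\|F(g)-F(g')\|^2$ for a measurable map $F$ into a separable Hilbert space $\mathcal H$.

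We call $F$ the *aspect*, and translate it so that $\|F\|\le1$. The following distances have negative type. They include all those in the simulations of Tosh and Hsu (2020).

- **Disagreement probabilities**, such as classification error and Kendall's tau distance.
- **Identification** of any discrete function of $g$, such as the best item or the top $k$ items.
- **Euclidean distances** between functions of $g$, such as the features of the best item.

The average diameter of a distribution $\mu$ is
$$\operatorname{avg-diam}(\mu)=\mathbb E_{g,g'\sim\mu}\,d(g,g')=2\operatorname{Var}_\mu(F),$$
where $\operatorname{Var}_\mu(F)=\mathbb E_\mu\|F-\mathbb E_\mu F\|^2$.

An *$r$-round strategy* chooses a list of atoms and observes the responses, $r$ times in succession. We let $\mathrm{OPT}_r(T)$ be the infimum of the expected average diameter of the final posterior, over $r$-round strategies with $T$ queries in total. These strategies may use unlimited computation.

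## 3 Walk-based structure discovery

A *design* $D$ is a list of atoms. Its information matrix is
$$W_D(g)=I+\sum_{a\in D}w(\langle a,g\rangle)\,aa^\top .$$
We use either *exact weights*, $w=b''$, or *flat weights*, $w\equiv\kappa$. Flat weights are allowed when $b''(\langle a,g\rangle)\ge\kappa>0$ for all atoms $a$ and all $g$ in the support of $\pi$.

For a linear map $A:\mathbb R^p\to\mathcal H$ and a matrix $W\succ0$, write $\|A\|_W^2=\operatorname{tr}(AW^{-1}A^*)$. Fix $c\ge1$ and define
$$J(U)=\mathbb E_\mu\Big[\|F-U\|^2+c\,\|\nabla U\|_{W_D}^2\Big],\qquad \Phi(\mu,D)=\inf_U J(U).$$
The infimum is over bounded, Lipschitz, continuously differentiable maps $U:\mathbb R^p\to\mathcal H$. Taking $U=0$ gives $\Phi\le1$. Adding atoms to $D$ cannot increase $\Phi$.

The potential is small when $F$ is close to a map that varies only in directions the design measures well. In that case the diameter is small too.

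**Lemma 1.** *If $\mu$ is the posterior after querying $D$, then $\operatorname{Var}_\mu(F)\le(1+1/c)\,\Phi(\mu,D)$.*

### 3.1 Finding a good query

Although $\Phi$ is an infimum over functions, we can sample from a near-minimizer. Fix a large integer $K$. One step of the *$(\mu,D)$-walk* from $g$ goes as follows.

1. Simulate data $X$ from $g$. The data consist of $g+\xi/\sqrt K$, where $\xi\sim N(0,I)$, and $K$ responses to each entry of $D$. With flat weights, the simulated responses are $N(\langle a,g\rangle,1/\kappa)$.
2. Move to a draw from $\mu(\cdot\mid X)$.

After each step, the walk stops with probability $1/(1+cK)$. Let $\tilde g$ be its endpoint and let $G(g)=\mathbb E[F(\tilde g)\mid g]$. The walk uses no real queries.

**Lemma 2.** *If $\mu$ is log-concave, then $G$ is bounded, Lipschitz and continuously differentiable, and $J(G)\le\Phi(\mu,D)+3/K$.*

Define
$$v(g)=c\,\nabla G(g)\,W_D(g)^{-1},\qquad Q(g)=v(g)^*v(g),\qquad \operatorname{split}(a,g)=w(\langle a,g\rangle)\,a^\top Q(g)\,a .$$
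The positive semidefinite $p\times p$ matrix $Q(g)$ records which directions are relevant near $g$.

To estimate $Q(g)$, run a walk from $g$. Let $S$ be the gradient at $g$ of the log-likelihood of its first data set, and put $z=cW_D(g)^{-1}S$. With $(\tilde g',z')$ from a second, independent walk from $g$, set
$$\widehat Q=\langle F(\tilde g),F(\tilde g')\rangle\,z z'^\top .$$
The procedure $\text{SELECT}(\mu',Q)$ draws $m$ structures from a distribution $\mu'$ and forms $\widehat Q$ at each. It returns the atom with the largest average estimated split.

**Lemma 3.** *The matrix $\widehat Q$ is an unbiased estimate of $Q(g)$. It remains so under either of these replacements:*

- *(a) the inner product is replaced by $-d(\tilde g,\tilde g')/2$;*
- *(b) each value of $F$ is replaced by an independent unbiased estimate with second moment at most $\Gamma$.*

*In both cases $\mathbb E\|\widehat Q\|_{\rm Fr}^2\le(c^2Kp\Gamma)^2$, where $\Gamma=1$ in case (a). If $m\ge n(2\sigma^2c^2Kp\Gamma/\gamma)^2$, then* SELECT *maximizes $\mathbb E_{g\sim\mu'}\operatorname{split}(a,g)$ to within $\gamma$ in expectation.*

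### 3.2 The algorithms

The first algorithm builds a design greedily and then queries it.

> **Algorithm 1: BATCH$(c,N)$**
> 1. Start with an empty design $D$, and use exact weights.
> 2. Repeat $N$ times: define $Q$ by the $(\pi,D)$-walk, and append $\text{SELECT}(\pi,Q)$ to $D$.
> 3. Query every entry of $D$.

If $Q(g)$ varies greatly with $g$, every fixed atom may have a tiny average split, even though an adaptive strategy can locate an atom with a large one. The second algorithm therefore treats $Q$ as an aspect, under the Frobenius norm, and learns about it before selecting. It uses flat weights. Let $B=100sT/\kappa$.

> **Algorithm 2: DISCOVER$(F,r,\epsilon)$**
> 1. If $r=0$, return.
> 2. Set $c=4/\epsilon$ and $L=\lceil B/\epsilon^2\rceil$. Draw $\ell$ uniformly from $\{0,\dots,L-1\}$.
> 3. Repeat $\ell$ times:
>    - Let $\mu$ be the current posterior and $D$ the list of all queries so far. Define $Q$ from $F$ by the $(\mu,D)$-walk, and hold this function fixed.
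>    - Run $\text{DISCOVER}(Q/25,\ r-1,\ \epsilon^2/B^2)$, reaching a posterior $\mu'$.
>    - Query $\text{SELECT}(\mu',Q)$.

The recursive call accesses its aspect through $\widehat Q/25$, as Lemma 3(b) permits.

## 4 Theoretical guarantees

Assumptions 1 and 2 are in force until Section 4.3. The analysis rests on two lemmas. In both, $\mu$ is log-concave, $g^*\sim\mu$, and $Q$ is defined by the $(\mu,D)$-walk. The first says that an atom with a large split lowers the potential, however that atom was found.

**Lemma 4.** *Suppose a learner extends $D$ to a design $D'$ whose new entries include $a$. Both $D'$ and $a$ may depend on its observations. Let $\mu'$ be its posterior. Then*
$$\mathbb E\,\Phi(\mu',D')\le\Phi(\mu,D)+\frac3K-\frac{\mathbb E\operatorname{split}(a,g^*)}{cs}.$$

The second says that no strategy can do much better than the potential without finding such atoms.

**Lemma 5.** *Let an adaptive strategy query $a_1,\dots,a_T$, with transcript $\tau$. Put*
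$$\Lambda=\sum_{k=1}^T\mathbb E\big[b''(\langle a_k,g^*\rangle)\,a_k^\top Q(g^*)a_k\big],\qquad\beta=12\sqrt{csT/K}.$$
*Then for every $\theta\in[0,1]$,*
$$\mathbb E\operatorname{Var}(F\mid\tau)\ \ge\ (2\theta-\theta^2)\,\Phi(\mu,D)-\theta^2\Lambda-\beta .$$

### 4.1 Competing with non-adaptive strategies

For a non-adaptive strategy and exact weights, $\Lambda$ is at most $T$ times the best average split. The two lemmas then combine directly.

**Theorem 6.** *Let $\eta,\epsilon\in(0,1]$. Run* BATCH *with $c=3/\eta$,*
$$N=\Big\lceil\frac{3(1+\sigma^2)\,T}{\eta}\ln\frac4\eta\Big\rceil,$$
*and sufficiently large polynomial values of $K$ and $m$. Then*

- *(a) it makes $N$ queries, all in one round;*
- *(b) its posterior has expected average diameter at most $(1+\eta)\,\mathrm{OPT}_1(T)+\epsilon$;*
- *(c) it runs in time polynomial in $n,p,s,T,1/\eta$ and $1/\epsilon$.*

With binary responses, a sequential strategy is a tree with fewer than $2^T$ query nodes, so $\mathrm{OPT}_1(2^T)\le\mathrm{OPT}_T(T)$. Theorem 6 thus gives a dimension-free, but exponential, bound against every strategy.

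### 4.2 Competing with adaptive strategies

For a polynomial bound, we use the fact that all the atoms of an $r$-round strategy are determined by its first $r-1$ rounds. If $r-1$ rounds can reveal little more about $Q(g^*)$, then the strategy cannot find atoms much better than the one SELECT finds. To recurse on this observation, we need $Q$ to be bounded independently of the dimension.

**Lemma 7.** *Suppose the weights are flat and $\mu$ is the posterior after querying $D$. Then $\operatorname{tr}Q(g)\le25$ for every $g$.*

**Theorem 8.** *Suppose $b''(\langle a,g\rangle)\ge\kappa>0$ for all atoms $a$ and all $g$ in the support of $\pi$. Let $\epsilon\in(0,1]$. Run* $\text{DISCOVER}(F,r,\epsilon/2)$ *with sufficiently large $K$ and $m$ at each level. Then*

- *(a) it makes at most $\big(200(1+\sigma^2)T/(\kappa\epsilon)\big)^{2^{r+2}}$ queries;*
- *(b) its posterior has expected average diameter at most $\mathrm{OPT}_r(T)+\epsilon$;*
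- *(c) for fixed $r$, it runs in time polynomial in $n,p,s,T,1/\kappa$ and $1/\epsilon$.*

Gaussian responses have $\kappa=1$. Logistic responses with $|\langle a,g\rangle|\le R$ allow $\kappa=e^{-R}/4$. The limit of $r$ rounds applies only to the benchmark, since DISCOVER itself queries sequentially.

### 4.3 Lower bounds

Without either assumption the dimension returns, even against non-adaptive strategies. In the next theorem, responses are Gaussian and the atoms are $e_1,\dots,e_p$. The learner knows the prior and has unlimited computation, but it accesses $d$ only through at most $M$ evaluations.

**Theorem 9.** *Let $p\ge24$, $M\ge2$ and $\epsilon\in(0,1)$. There is a $T=O(\epsilon^{-4}\log^2M)$ for which the following holds in both settings below. For every learner that makes at most $p/16$ queries, there is a distance with values in $[0,1]$ such that $\mathrm{OPT}_1(T)\le\epsilon$, while the learner's expected average diameter is at least $1/10$.*

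- *(a) The prior is uniform on a certain subset of $\{\pm1\}^p$, and the distance has negative type.*
- *(b) The prior is $N(0,I_p)$, and the distance is a metric.*

When $M$ is polynomial in $p$ and $\epsilon$ is a small constant, the benchmark needs $\mathrm{polylog}(p)$ queries and the learner needs $\Omega(p)$.

## 5 Illustrative examples

In these examples $\pi=N(0,I_p)$ and responses are Gaussian. After $m$ queries to $e_j$, the mean response has a different sign from $g^*_j$ with probability at most $1/(3\sqrt m)$. We also use the fact that the expected average diameter is at most twice the risk of any estimate.

### 5.1 Nuisance coordinates

Let $d$ indicate disagreement on the sign of $g_1$, and let the atoms be $e_1/2,e_2,\dots,e_p$. Then $\mathrm{OPT}_1(T)\le2/\sqrt T$, so BATCH reaches diameter $\epsilon$ with $O(1/\epsilon^2)$ queries.

With the Gaussian log-likelihood as its loss, the general-loss version of NDBAL chooses $a$ to minimize
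$$\max_y\ \mathbb E\Big[d(g,g')\,e^{-(\langle a,g\rangle-y)^2/2-(\langle a,g'\rangle-y)^2/2}\Big].$$
Until $e_1/2$ is queried, this quantity is at least $2/5$ for $e_1/2$, as $y=0$ shows. It equals $1/4$ for any unqueried $e_j$ with $j\ge2$. The diameter therefore stays at $1/2$ for $p-1$ queries.

### 5.2 Complementary queries

Let the atoms be $e_1,e_2,e_3$. Let $d$ charge $9/10$ for disagreement on the sign of $g_1g_2$, plus $1/10$ for disagreement on the sign of $g_3$. Again BATCH needs $O(1/\epsilon^2)$ queries.

Now consider the greedy rule that minimizes the expected diameter after the next query. A first query to $e_1$ or $e_2$ gains nothing, while $e_3$ always gains something. The rule queries $e_3$ forever, and its diameter never falls below $9/20$.

### 5.3 An aspect that requires interaction

Let $p=k+2^k$, with atoms $e_1,\dots,e_p$. The signs of the first $k$ coordinates select one of the others, and $d$ indicates disagreement on the selected sign.

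A batch of $2^{k-1}$ queries misses the selected coordinate with probability at least $1/2$, so its expected diameter is at least $1/4$. Two rounds reach diameter $\epsilon$ with $O(k^3/\epsilon^2)$ queries. By Theorem 8, DISCOVER needs $\mathrm{poly}(k/\epsilon)$ queries, without being told which coordinates do the selecting.

## A Two classical inequalities

Both inequalities below extend from real-valued to $\mathcal H$-valued maps by summing over an orthonormal basis.

**Brascamp–Lieb (1976, Theorem 4.1).** Let $\mu\propto e^{-V_0-V_1}$, where $V_0$ is twice continuously differentiable, $\nabla^2V_0\succeq I$, and $V_1$ is convex. For every Lipschitz, continuously differentiable $U$,
$$\operatorname{Var}_\mu(U)\le\mathbb E_\mu\|\nabla U\|^2_{\nabla^2V_0}.\tag{BL}$$
Nonsmooth or extended-valued $V_1$ is handled by approximating it with smooth convex functions.

**Cramér–Rao.** Let data $X$ have likelihood $p_g$ and score $S=\nabla_g\log p_g(X)$. Suppose $\mathbb E[SS^\top\mid g]\preceq W$ with $W\succ0$. For bounded $H$, let $h(g)=\mathbb E[H(X)\mid g]$. Then
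$$\nabla h(g)=\mathbb E[H(X)S^\top\mid g],\qquad\|\nabla h(g)\|_W^2\le\operatorname{Var}(H\mid g).\tag{CR}$$
Our likelihoods are finite products of exponential-family densities whose cumulant functions have bounded Hessians. This justifies differentiation under the integral, and it makes $h$ Lipschitz and continuously differentiable.

## B Proofs from Section 3

### B.1 Proof of Lemma 1

The posterior has the form required by (BL), with
$$\nabla^2V_0(g)=I+\sum_{a\in D}b''(\langle a,g\rangle)aa^\top\succeq W_D(g)$$
on its support. This holds whatever the responses were, and even if $D$ was chosen adaptively. For any admissible $U$, the triangle inequality, (BL) and Cauchy–Schwarz give
$$\operatorname{Var}_\mu(F)\le\Big(\sqrt{\mathbb E_\mu\|F-U\|^2}+\sqrt{\mathbb E_\mu\|\nabla U\|^2_{W_D}}\Big)^2\le(1+1/c)\,J(U).\qquad\square$$

### B.2 Proof of Lemma 2

Let $P$ be the transition operator of one step, so that $PU=\mathbb E\big[\mathbb E[U\mid X]\,\big|\,g\big]$. On $L^2(\mu;\mathcal H)$ it is self-adjoint, with $0\preceq P\preceq I$. Define
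$$\tilde J(U)=\mathbb E_\mu\|F-U\|^2+cK\,\mathbb E_\mu\langle U,(I-P)U\rangle .$$
With $q=cK/(1+cK)$, the minimizer of $\tilde J$ is
$$G_0=\big(I+cK(I-P)\big)^{-1}F=(1-q)\sum_{j\ge0}q^jP^jF.$$
The walk takes at least one step, so $G=PG_0$. In particular, $\|G\|\le1$, and $G$ has the regularity stated after (CR).

The negative log-likelihood of $X$ has Hessian $KW_D(g)$ for every $X$. Applying (BL) to $\mu(\cdot\mid X)$ gives, for admissible $U$,
$$\mathbb E_\mu\langle U,(I-P)U\rangle=\mathbb E\operatorname{Var}(U\mid X)\le K^{-1}\,\mathbb E_\mu\|\nabla U\|_{W_D}^2 .$$
Hence $\tilde J(G_0)\le\Phi(\mu,D)$.

The Fisher information of $X$ is also $KW_D(g)$. Applying (CR) to $H=\mathbb E[G_0\mid X]$ gives
$$\mathbb E_\mu\|\nabla G\|_{W_D}^2\le K\,\mathbb E\operatorname{Var}(H\mid g)=K\,\mathbb E_\mu\langle G_0,(P-P^2)G_0\rangle\le K\,\mathbb E_\mu\langle G_0,(I-P)G_0\rangle.$$
Finally, $F-G_0=cK(G_0-G)$, so $F-G=(1+\frac1{cK})(F-G_0)$. Therefore
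$$J(G)\le(1+1/K)^2\,\tilde J(G_0)\le\Phi(\mu,D)+3/K.\qquad\square$$

### B.3 Proof of Lemma 3

Given its first data set, the rest of the walk does not depend on its starting point. So (CR) gives $\mathbb E[F(\tilde g)z^\top\mid g]=v(g)$. The two walks are independent, and thus $\mathbb E[\widehat Q\mid g]=v(g)^*v(g)$. The same argument covers (b).

For (a), note that
$$-\tfrac12d(\tilde g,\tilde g')=\langle F(\tilde g),F(\tilde g')\rangle-\tfrac12\|F(\tilde g)\|^2-\tfrac12\|F(\tilde g')\|^2 .$$
The last two terms contribute nothing, because $z$ and $z'$ have mean zero.

We have $\mathbb E|z|^2=c^2K\operatorname{tr}W_D(g)^{-1}\le c^2Kp$. Independence of the walks now gives the second-moment bound.

Each averaged estimate of a split therefore has variance at most $(\sigma^2c^2Kp\Gamma)^2/m\le\gamma^2/(4n)$. The largest of the $n$ errors has expectation at most $\gamma/2$, and SELECT loses at most twice that error. $\square$

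## C Proofs from Section 4

### C.1 Proof of Lemma 4

Write $W=W_D(g)$ and $w=w(\langle a,g\rangle)\le1$. Then $W_{D'}(g)\succeq W+waa^\top$ and $1+w\,a^\top W^{-1}a\le s$. By the Sherman–Morrison formula,
$$c\,\|\nabla G(g)\|^2_{W_{D'}}\le c\,\|\nabla G(g)\|_W^2-\frac{c\,w\,\|\nabla G(g)W^{-1}a\|^2}{1+w\,a^\top W^{-1}a}\le c\,\|\nabla G(g)\|_W^2-\frac{\operatorname{split}(a,g)}{cs}.$$
Use $G$ as the candidate in the infimum defining $\Phi(\mu',D')$. Since $\mu'$ is the conditional law of $g^*$, taking expectations gives
$$\mathbb E\,\Phi(\mu',D')\le J(G)-\frac{\mathbb E\operatorname{split}(a,g^*)}{cs}.$$
Lemma 2 completes the proof. $\square$

### C.2 Proof of Lemma 5

We first show that $G$ nearly satisfies the first-order condition for minimizing $J$. For admissible $U$, define
$$\mathcal L(U)=\mathbb E_\mu\big[\langle F-G,U\rangle-c\,\langle\nabla G,\nabla U\rangle_{W_D}\big],\qquad\mathcal N(U)=\mathbb E_\mu\big[\|U\|^2+c\,\|\nabla U\|_{W_D}^2\big].$$
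For every real $t$, Lemma 2 gives
$$J(G)-3/K\le J(G+tU)=J(G)-2t\mathcal L(U)+t^2\mathcal N(U).$$
Hence $\mathcal L(U)^2\le3\mathcal N(U)/K$.

Include the strategy's random choices in $\tau$. Let $H=\mathbb E[F\mid\tau]$ and $h(g)=\mathbb E[H\mid g^*=g]$. The score of the transcript is
$$S=\sum_k\big(y_k-b'(\langle a_k,g^*\rangle)\big)a_k .$$
Given $g^*$, its terms are martingale differences. Thus $\mathbb E[S\mid g^*]=0$ and
$$\mathbb E[SS^\top\mid g^*]=\sum_k\mathbb E\big[b''(\langle a_k,g^*\rangle)a_ka_k^\top\,\big|\,g^*\big]\preceq sT\,I .$$
By (CR) and $W_D\succeq I$, we have $\mathcal N(h)\le1+csT$. Also $\mathcal N(G)\le1+J(G)\le5$. So
$$\mathcal N(G-h)\le\big(\sqrt5+\sqrt{1+csT}\big)^2 .$$
If $K<144$ the lemma is trivial, because then $\beta>1\ge\Phi$. Otherwise $J(G)\le2$, so $\mathcal N(G)\le3$ and $\mathcal N(G-h)\le2(4+csT)\le12csT$. It follows that $|\mathcal L(G-h)|\le\beta/2$.

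Now let $Y=F-G-vS$, with all functions evaluated at $g^*$. The moments of $S$ give
$$\mathbb E\|Y\|^2=\mathbb E\|F-G\|^2+\Lambda\le J(G)+\Lambda .$$
We have $\mathbb E\langle F,vS\rangle=0$, and (CR) gives $\mathbb E\langle H,vS\rangle=c\,\mathbb E\langle\nabla h,\nabla G\rangle_{W_D}$. Therefore
$$\mathbb E\langle F-H,Y\rangle=\mathbb E\langle F-h,F-G\rangle+c\,\mathbb E\langle\nabla h,\nabla G\rangle_{W_D}=J(G)+\mathcal L(G-h).$$
Combining the last two displays,
$$\mathbb E\|F-H\|^2\ge2\theta\,\mathbb E\langle F-H,Y\rangle-\theta^2\,\mathbb E\|Y\|^2\ge(2\theta-\theta^2)J(G)-\theta^2\Lambda-\beta .$$
Since $J(G)\ge\Phi(\mu,D)$, the lemma follows. $\square$

### C.3 Proof of Theorem 6

Let $C=csT$. Choose $K$ and the tolerance $\gamma$ of SELECT so that $\beta+3C/K+T\gamma\le\epsilon/4$. Polynomial values of $K$ and $m$ suffice, and a walk has expected length $1+cK$. This proves (c), and (a) is immediate.

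Let $D_t$ be the design after $t$ selections, and define
$$x_t=\mathbb E\,\Phi(\pi,D_t),\qquad\delta_t=x_t-x_{t+1}\ge0,\qquad\Delta_t=\mathbb E\max_a\mathbb E_{g\sim\pi}\operatorname{split}(a,g).$$
Here the split comes from the $(\pi,D_t)$-walk. Lemmas 3 and 4, with $\mu'=\pi$, give
$$T\Delta_t\le C\delta_t+3C/K+T\gamma .$$

The atoms of a one-round strategy are independent of $g^*$, so its $\Lambda$ is at most $T\max_a\mathbb E_\pi\operatorname{split}(a,g)$. Put $R=\mathrm{OPT}_1(T)/2+\epsilon/4$. Averaging Lemma 5 over $D_t$ shows that, for all $\theta\in[0,1]$,
$$R\ge2\theta x_t-\theta^2(x_t+C\delta_t).$$

We claim that $x_N\le R/(1-e^{-N/C})$, and may assume $x_N>0$. Taking $\theta=x_t/(x_t+C\delta_t)$ gives $R\ge x_t^2/(x_t+C\delta_t)$. Hence
$$\frac1R-\frac1{x_t}\le\frac{C\delta_t}{x_t^2}\le C\Big(\frac1{x_{t+1}}-\frac1{x_t}\Big).$$
So $u_t=1/R-1/x_t$ satisfies $u_{t+1}\le(1-1/C)u_t$. Since $u_0\le1/R$, we get $u_N\le e^{-N/C}/R$, which is the claim.

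Let $\mu$ be the final posterior. The potential is an infimum of linear functions of its first argument, so $\mathbb E\,\Phi(\mu,D_N)\le x_N$. By Lemma 1,
$$\mathbb E\operatorname{avg-diam}(\mu)\le\frac{1+\eta/3}{1-\eta/4}\cdot2R\le(1+\eta)\,\mathrm{OPT}_1(T)+\epsilon.\qquad\square$$

### C.4 Proof of Lemma 7

The argument is a discrete form of the semigroup proof of the reverse Poincaré inequality (Bakry, Gentil and Ledoux, 2014).

With flat weights, $W=W_D$ is constant. We may replace the simulated data by the sufficient statistic $X=g+(KW)^{-1/2}\xi$. The measure $\mu(\cdot\mid X)$ satisfies (BL) with $\nabla^2V_0\succeq(K+1)W$ on its support. In particular, $\operatorname{Cov}(g\mid X)\preceq(KW)^{-1}$.

For bounded $f$, let $\tilde f(x)=\mathbb E[f\mid X=x]$. The family $x\mapsto\mu(\cdot\mid X=x)$ has Fisher information $K^2W\operatorname{Cov}(g\mid X=x)W\preceq KW$. So (CR) gives $\|\nabla\tilde f\|_W^2\le K\operatorname{Var}(f\mid X)$. Since $Pf$ is an average of translates of $\tilde f$, Jensen's inequality yields
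$$\|\nabla Pf(g)\|_W^2\le K\,\mathbb E\big[\operatorname{Var}(f\mid X)\,\big|\,g\big].$$
We bound the right side in two ways. Jensen's inequality gives the first bound below. When $f$ is admissible, (BL) gives the second:
$$\|\nabla Pf\|_W^2\le K\big(P\|f\|^2-\|Pf\|^2\big),\qquad\|\nabla Pf\|_W^2\le\frac K{K+1}\,P\|\nabla f\|_W^2 .$$

For $0\le i<j$, apply the second bound $i$ times and then the first:
$$(1+1/K)^i\,\|\nabla P^jF\|_W^2\le K\big(P^{i+1}\|P^{j-i-1}F\|^2-P^i\|P^{j-i}F\|^2\big).$$
Summed over $i$, the right side telescopes to at most $K$. As $(1+1/K)^K\ge2$,
$$\|\nabla P^jF\|_W^2\le\frac1{(1+1/K)^j-1}\le\frac1{2^{j/K}-1}.$$

Finally, $G=(1-q)\sum_{j\ge1}q^{j-1}P^jF$, with $c(1-q)\le1/K$. Since $W\succeq I$,
$$\sqrt{\operatorname{tr}Q}\le c\,\|\nabla G\|_W\le\frac1K\sum_{j\ge1}\frac1{\sqrt{2^{j/K}-1}}\le\int_0^\infty\frac{dt}{\sqrt{2^t-1}}=\frac2{\ln2}\int_0^\infty\frac{du}{1+u^2}<5.\qquad\square$$

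### C.5 Proof of Theorem 8

Define
$$\operatorname{gain}_r(\mu,F)=\sup\ \mathbb E\big\|\mathbb E[F\mid\tau]-\mathbb E_\mu F\big\|^2=\operatorname{Var}_\mu(F)-\inf\ \mathbb E\operatorname{Var}(F\mid\tau).$$
The supremum and infimum range over $r$-round strategies with at most $T$ queries, run on $g^*\sim\mu$.

**Claim.** *Let $\|F\|\le1$, $\epsilon\in(0,1]$ and $x=B^2/\epsilon$. Started after any history,* $\text{DISCOVER}(F,r,\epsilon)$ *makes at most $x^{2^{r+1}-2}-1$ queries. Its final posterior $\mu$ satisfies $\mathbb E\operatorname{gain}_r(\mu,F)\le\epsilon$.*

We use induction on $r$. For $r=0$ there are no queries and the gain is zero. Let $r\ge1$ and $\epsilon'=\epsilon^2/B^2$. By Lemma 7, $\|Q/25\|_{\rm Fr}\le1$, so the induction hypothesis applies to the recursive calls.

*Number of queries.* We have $B^2/\epsilon'=x^2$, so each iteration makes at most $(x^2)^{2^r-2}$ queries. There are at most $L-1\le x^2-1$ iterations. This gives the stated count.

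*One iteration.* Imagine running $L$ iterations, and let $(\mu_t,D_t)$ be the state after $t$ of them. Condition on the history up to that state. Let $\tau'$ be the transcript of the next recursive call and $\mu'$ the resulting posterior. Put
$$\Delta_t=\mathbb E\max_a\ a^\top(\mathbb E_{\mu'}Q)\,a .$$

Fix any $r$-round strategy, and run it on the same $g^*$ with fresh responses. Let $\tau$ consist of its random choices and its first $r-1$ rounds. Each of its atoms $a_k$ is a function of $\tau$. Conditional on $\tau'$, the transcript $\tau$ comes from an $(r-1)$-round strategy run on $g^*\sim\mu'$. The induction hypothesis therefore gives
$$\mathbb E\big\|\mathbb E[Q\mid\tau',\tau]-\mathbb E_{\mu'}Q\big\|_{\rm Fr}\le25\sqrt{\epsilon'} .$$
Consequently,
$$\mathbb E\big[a_k^\top Q(g^*)a_k\big]=\mathbb E\big[a_k^\top\,\mathbb E[Q\mid\tau',\tau]\,a_k\big]\le\Delta_t+25\sigma^2\sqrt{\epsilon'} .$$
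Since $b''\le1$ and $B\ge100\sigma^2T$, the strategy has $\Lambda\le T\Delta_t+\epsilon/4$.

Lemma 1 gives $\operatorname{Var}_{\mu_t}(F)\le\Phi(\mu_t,D_t)+\epsilon/4$. Combining this with Lemma 5 at $\theta=1$,
$$\operatorname{gain}_r(\mu_t,F)\le\epsilon/2+T\Delta_t+\beta.\tag{1}$$

*Summing over iterations.* By Lemma 3, the queried atom has expected split at least $\kappa\Delta_t-\gamma$. Lemma 4 gives
$$\mathbb E\,\Phi(\mu_{t+1},D_{t+1})\le\mathbb E\,\Phi(\mu_t,D_t)+\frac3K-\frac{\kappa\,\mathbb E\Delta_t-\gamma}{cs}.$$
The potential lies in $[0,1]$, so telescoping yields
$$\frac1L\sum_{t=0}^{L-1}T\,\mathbb E\Delta_t\le\frac{csT}{\kappa L}+\frac{3csT}{\kappa K}+\frac{T\gamma}\kappa .$$
The first term on the right is at most $\epsilon/25$. Choose $K$ and $1/\gamma$ polynomial in $B/\epsilon$, so that $\beta$ and the other two terms sum to at most $\epsilon/4$. The algorithm stops at a uniformly random $t<L$, so averaging (1) proves the claim.

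*Conclusion.* Apply the claim with $\epsilon/2$. Then $x\le(2B/\epsilon)^2$, which gives (a).

After DISCOVER stops at $\mu$, we could run any $r$-round strategy designed for $\pi$. Conditioning on our transcript in addition to that strategy's cannot increase the expected variance. Hence
$$\mathbb E\big[\operatorname{Var}_\mu(F)-\operatorname{gain}_r(\mu,F)\big]\le\mathrm{OPT}_r(T)/2,$$
which gives (b).

For (c), an estimate of the aspect at one level uses two walks and two estimates from the level above. By Lemma 3, the second-moment bound passes from $\Gamma$ to at most $(c^2Kp\Gamma)^2$. For fixed $r$, every $K$, $\Gamma$ and $m$ is therefore polynomial. $\square$

### C.6 Proof of Theorem 9

Both parts hide a list $\mathcal J$ of $k$ independent uniform coordinates, in the style of value-oracle lower bounds for submodular functions (Svitkina and Fleischer, 2011). We construct distances $d_{\mathcal J}$ and a fixed distance $d_0$ such that $\Pr[d_{\mathcal J}(g,g')\ne d_0(g,g')]\le\alpha$ for every pair $g,g'$.

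Let $g'$ be a draw from the learner's final posterior, so that its expected average diameter is $\mathbb E\,d(g^*,g')$. The run with $d_0$ is independent of $\mathcal J$. It coincides with the run with $d_{\mathcal J}$ unless the two distances differ on an evaluated pair. A union bound over those pairs and $(g^*,g')$ shows that, for some $\mathcal J$, the learner's expected diameter under $d_{\mathcal J}$ is at least
$$\mathbb E\,d_0(g^*,g')-(M+1)\alpha,\tag{2}$$
where the expectation refers to the run with $d_0$.

**(a)** By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most an $e^{-p/8}$ fraction of $\{\pm1\}^p$. Greedy packing gives a set $\mathcal C$ of at least $e^{p/8}$ points at pairwise distance at least $p/4$. Let the prior be uniform on $\mathcal C$.

Map every point outside $\mathcal C$ to one dummy symbol. Let $d_0$ indicate disagreement after this identification. Let $d_{\mathcal J}$ do the same after also restricting points of $\mathcal C$ to the coordinates in $\mathcal J$. These distances have negative type, and we may take $\alpha=(3/4)^k$. Set $k=\lceil4\ln(4M+4)\rceil$, so that $(M+1)\alpha\le1/4$.

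Each response carries at most $1/2$ nat of information about $g^*$. Fano's inequality gives
$$\Pr[g'\ne g^*]\ge1-\frac{p/32+\ln2}{p/8}\ge\frac12 .$$
So (2) is at least $1/4$.

On the other hand, querying each coordinate in $\mathcal J$ a total of $\lceil2\ln(2k/\epsilon)\rceil$ times recovers all of them with probability at least $1-\epsilon/2$. This batch has expected diameter at most $\epsilon$.

**(b)** Let $\zeta=\epsilon/3$. Let $u(g,g')$ be the fraction of coordinates on which the signs of $g$ and $g'$ differ, and let $u_{\mathcal J}$ be that fraction within $\mathcal J$. Let $\bar u$ be the point of $[u_{\mathcal J}-\zeta,\,u_{\mathcal J}+\zeta]$ nearest to $u$. For $g\ne g'$, set
$$d_0=(u+3\zeta)/2,\qquad d_{\mathcal J}=(\bar u+3\zeta)/2 .$$
Both take values in $[0,1]$. For distinct points,
$$u_{\mathcal J}+2\zeta\le2d_{\mathcal J}\le u_{\mathcal J}+4\zeta .$$
Since $u_{\mathcal J}$ satisfies the triangle inequality, these bounds show that $d_{\mathcal J}$ is a metric.

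Hoeffding's inequality allows $\alpha=2e^{-2k\zeta^2}$. Thus $(M+1)\alpha\le1/40$ for some $k=O(\epsilon^{-2}\log M)$. At least half of the coordinates are never queried, and on those the signs of $g^*$ and $g'$ are independent and uniform. So $\mathbb E\,d_0(g^*,g')\ge1/8$, and (2) is at least $1/10$.

Finally, query each coordinate in $\mathcal J$ a total of $\lceil\zeta^{-2}\rceil$ times. On each such coordinate, a posterior draw disagrees in sign with the mean response with probability at most $\zeta/3$. Hence $\mathbb E\,u_{\mathcal J}(g^*,g')\le\zeta$, and this batch has expected diameter at most $5\zeta/2\le\epsilon$. $\square$
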